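\documentclass[onecolumn,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Condensation dynamics of policy gradient in a random reward landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what natural policy gradient learns on the $p$-dimensional $K$-armed bandit with independent Gaussian mean rewards, the planar $p$-spin model of Fabbricatore and Palyulin. We study their Langevin description at fixed $p\ge2$ and $K\to\infty$, in two regimes of the learning rate. At vanishing learning rate, with Gaussian initial logits of any fixed positive variance, we control the gradient flow for all times. First $p-1$ players commit to their initially most probable actions, and the last player best-responds. The final reward is asymptotic to $\sqrt{2\log K}$. This is a fraction $1/\sqrt p$ of the optimum and, to leading order, the reward of the worst local maximum. At a constant learning rate corresponding to the temperature $(2\log K)^{\gamma/2}/K$, with $0<\gamma<1$, the outcome is the opposite. The policy stays spread out for a time $e^{o(K)}$, whose exponent we compute, and then condenses directly on an asymptotically optimal action profile.
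\end{abstract}

\maketitle

\section{Introduction}

Random landscapes are among the few settings in which the typical performance of a local optimization algorithm can be computed. In the pure spherical $p$-spin model, low-temperature Langevin dynamics stalls at a threshold energy short of the ground state \cite{ck}, as has been proved on time scales independent of the dimension \cite{sellke}. Simulated annealing does reach the ground state of a finite system, but its general guarantee requires cooling slowly enough to escape the deepest trap \cite{hajek}.

Fabbricatore and Palyulin \cite{fp} proposed a landscape of this kind for reinforcement learning. In their $p$-dimensional $K$-armed bandit, the return is a random multilinear function on a product of simplices. They described natural policy gradient \cite{kakade} by a Langevin equation, and argued through a replica calculation that the learning rate acts as a temperature. Their analysis leaves two questions open. Which reward does policy gradient reach in this landscape? Does a larger learning rate improve on it?

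The model is also a random game with a common payoff. Best-response dynamics in such games is well understood for two players \cite{collevecchio,karelas,ashkenazi}, and Ref.~\cite{ashkenazi} compares it numerically with softmax policy gradient. The average quality of the equilibria chosen by replicator dynamics has been analyzed in particular potential games \cite{pp}. Mean-field methods have been applied to random replicators \cite{biscari} and to learning in random games \cite{galla}, and a recent spin-glass mapping treats reinforcement learning on algorithmic tasks \cite{rubin}. Large deviation theory describes noisy gradient dynamics in a fixed dimension \cite{fw,avrachenkov,azizian}. To our knowledge, no earlier result identifies the reward reached in the model of Ref.~\cite{fp} when the number of actions is large.

Here we answer both questions for fixed $p\ge2$ and $K\to\infty$. The noiseless flow, started from Gaussian logits, ends with a fraction $1/\sqrt p$ of the optimal reward, and we identify the actions on which it first condenses. For learning rates in an explicit window, the Langevin dynamics attains the optimal reward to leading order, and we compute its waiting time to leading order in the exponent. The learning rate thus decides between the bottom and the top of the range of local maxima. It does so by changing the mechanism through which a spread-out policy condenses.

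\section{The reinforcement learning framework}

There are $p$ players with $K$ actions each. A \emph{profile} $s=(s_1,\dots,s_p)$ has mean reward $R_s$, and the $R_s$ are independent standard normal variables. Player $i$ uses a probability vector $\pi_i$. The return and the value of action $a$ of player $i$ are
\begin{equation}
J(\pi)=\sum_s R_s\,\pi_{1s_1}\cdots\pi_{ps_p},\qquad Q_{ia}=\frac{\partial J}{\partial\pi_{ia}} .
\end{equation}
With independent Brownian motions $B_{ia}$, the policy evolves by
\begin{equation}\label{sde}
d\pi_{ia}=\big[\pi_{ia}(Q_{ia}-J)+T(1-K\pi_{ia})\big]dt+\sqrt{2T}\Big(\sqrt{\pi_{ia}}\,dB_{ia}-\pi_{ia}\sum_b\sqrt{\pi_{ib}}\,dB_{ib}\Big).
\end{equation}
This is the drift-diffusion equation of Ref.~\cite{fp} for a common reward variance $\sigma_R^2$, with the diffusion coefficient normalized as in their two-armed formula. For a learning rate $\alpha$, a unit of time is $1/\alpha$ updates and $T=\alpha\sigma_R^2/2$. We take Eq.~(\ref{sde}) as the definition of the model. At $T=0$ it is the exact natural gradient flow, or replicator dynamics, along which
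\begin{equation}
\dot J=\Gamma:=\sum_{i,a}\pi_{ia}(Q_{ia}-J)^2\ge0 .
\end{equation}

For $T>0$, Eq.~(\ref{sde}) is a Wright--Fisher diffusion. It is the image under $\pi_{ia}=|z_{ia}|^2$ of the diffusion with generator $\frac14(T\nabla^2+\nabla J\cdot\nabla)$ on a product of $p$ unit spheres of $\mathbb C^K$. It therefore preserves Wright's measure \cite{wright}
\begin{equation}
\nu=e^{J/T}\lambda ,
\end{equation}
where $\lambda$ is the uniform probability on the product of simplices. We do not normalize $\nu$.

The initial policy is $\pi_{ia}(0)\propto e^{\varsigma\xi_{ia}}$. Here $\varsigma\ge0$ is fixed, and the $\xi_{ia}$ are standard normal variables, independent of each other and of $R$. All limits are taken as $K\to\infty$ with $p\ge2$ fixed, and w.h.p.\ means with probability tending to one. We put
\begin{equation}
L=\sqrt{2\log K},\qquad R^*=\max_sR_s=(\sqrt p+o(1))L\quad\text{w.h.p.}
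\end{equation}
A \emph{line} is a set of $K$ profiles that differ in the action of one player only. A profile is a \emph{local maximum} if it is the best on each of its $p$ lines. A given line stays below $(1-\epsilon)L$ with probability at most $\exp(-K^c)$, where $c=c(\epsilon)>0$. Hence w.h.p.\ even the worst local maximum has reward at least $(1-o(1))L$.

\section{Vanishing learning rate}

Let $a_i$ be the initially most probable action of player $i$, and label the players so that $\pi_{1a_1}(0)>\dots>\pi_{pa_p}(0)$. Let $s^0$ be the best profile on the line $(a_1,\dots,a_{p-1},\,\cdot\,)$.

\begin{theorem}
Let $T=0$ and $\varsigma>0$, and put $J_\infty=\lim_{t\to\infty}J(\pi(t))$.
\begin{enumerate}
\item[(a)] W.h.p.\ there is a time $t\le K^{(p-1)/2}$ at which $\pi(t)$ plays $s^0$ with probability $1-o(1)$.
\item[(b)] For every $\epsilon>0$ there is $C$ such that, with probability at least $1-\epsilon-o(1)$, we have $|J_\infty-R_{s^0}|\le C/L$ and all but at most $C$ of the $\pi_{ia}(t)$ tend to zero. In particular,
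\begin{equation}
\frac{J_\infty}{\sqrt{2\log K}}\to1\quad\text{and}\quad\frac{J_\infty}{R^*}\to\frac1{\sqrt p}\quad\text{in probability}.
\end{equation}
\item[(c)] With probability at least $1/p-o(1)$, the flow converges to $s^0$.
\end{enumerate}
\end{theorem}

The actions $a_1,\dots,a_{p-1}$ are independent of the rewards, and each starts with probability only $K^{-1+o(1)}$. The gradient uses all $K^p$ rewards at every instant. Yet to leading order the flow does no better than trying $K$ profiles at random and keeping the best.

The mechanism is easiest to see for $p=2$. Let an action $a$ of the first player have probability $\mu$. It tilts the policy of the second player by $e^{\sigma R_{ab}}$, with $\dot\sigma=\mu$. This tilt raises the value of $a$ to about $\sigma$, whatever the particular row $R_{a\cdot}$ may be. Hence $\dot\mu\approx\mu\sigma$, which gives
\begin{equation}\label{toy}
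\mu\approx\mu(0)+\sigma^2/2,\qquad\dot\sigma\approx\mu(0)+\sigma^2/2 .
\end{equation}
The solution blows up at a time of order $\mu(0)^{-1/2}$. The most probable action blows up first, before the initial differences between action values have any effect. For $p>2$ this repeats among the remaining players until only one is left.

The proof is in Appendix I. The feedback in Eq.~(\ref{toy}) is an Onsager reaction, and we compute it by the cavity method \cite{mpv}. To use that method through a blow-up, we prove a cavity estimate that holds simultaneously for all trajectories of the fast variables.

\section{Large learning rate}

The mutation term in Eq.~(\ref{sde}) pulls the policy towards the uniform one at rate $KT$. When this rate is large, self-reinforcement is suppressed and only a high reward can sustain a condensate.

\begin{theorem}
Let $KT=L^\gamma$ with $0<\gamma<1$ fixed, let $\varsigma\ge0$, and put
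\begin{equation}
\Delta=(p-1)K\Big(\frac{KT}{R^*}\Big)^{1/(p-1)}.
\end{equation}
For every $\epsilon>0$, w.h.p.\ there is a time $t_*$ with $|\log t_*-\Delta|\le\epsilon\Delta$ such that
\begin{equation}
|J(\pi(t))|\le\epsilon R^*\quad\text{for }t\le t_*,\qquad J(\pi(t))\ge(1-\epsilon)R^*\quad\text{for }t_*+1\le t\le e^K .
\end{equation}
\end{theorem}

Note that $\Delta=o(K)$ w.h.p. To understand the exponent, put mass $\mu$ on each action of a profile $s$. This costs an entropy of about $pK\mu$ and gains $R_s\mu^p/T$. The barrier is therefore
\begin{equation}
\max_\mu\Big(pK\mu-\frac{R_s\mu^p}{T}\Big)=(p-1)K\Big(\frac{KT}{R_s}\Big)^{1/(p-1)} .
\end{equation}
It is lowest for the best profiles, and the differences between barriers overwhelm the polynomial number of competitors. Appendix II shows that no other configuration offers a cheaper route and that the critical nucleus grows into a nearly pure strategy. It follows the usual plan of metastability theory \cite{fw}, now in a growing dimension: equilibrium weights exclude the wrong exits, and a change of measure produces the right one.

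\section{Discussion}

Theorems 1 and 2 confirm the central suggestion of Ref.~\cite{fp} in its own model. Between the two regimes, the learning rate changes the reward reached by the factor $\sqrt p$, which is asymptotically the ratio of the best local maximum to the worst. The improvement needs neither a cooling schedule nor an escape from a poor local maximum, because the first condensate is already nearly optimal. It is costly, however: $e^\Delta$ far exceeds the $K^p$ steps of exhaustive search.

Our results concern Eq.~(\ref{sde}). The sampled algorithm has large jumps near the boundary of the simplex, which the diffusion omits. Theorem 1 does not cover the exactly uniform start $\varsigma=0$, and the temperatures between the two regimes remain open. A heuristic comparison of the two condensation barriers suggests that the outcome switches at $KT\approx(R^*)^{3-2p}$. We have not proved this.

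\appendix

\section{Appendix I: Proof of Theorem 1}

\subsection{Conventions}

Constants $C,c>0$ do not depend on $K$ and may change from line to line. We write $A\lesssim B$ for $A\le L^CB$. The symbol $\eta$ stands for any quantity that is $o(L^{-n})$ for every fixed $n$, uniformly in the other variables. In a \emph{bootstrap} we assume some inequalities up to the first time one of them fails, and close the argument by deriving strictly better ones.

An action is identified with its unit vector, and $R(f_1,\dots,f_p)$ is the multilinear form with coefficients $R_s$. W.h.p.\ $|R_s|\le CL$ for all $s$, and every $K\times K$ slice of $R$ has operator norm at most $3\sqrt K$ \cite{vershynin}. Hence, for $i\ne j$,
\begin{equation}\label{op}
|R(f_1,\dots,f_p)|\le3\sqrt K\,\|f_i\|_2\|f_j\|_2\prod_{l\ne i,j}\|f_l\|_1 .
\end{equation}
We also use that the maximum of $K$ standard normal variables is $L-(\log L+O(1))/L$ in probability, and that the top spacings are of order $1/L$.

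\subsection{Heavy actions and their clocks}

Put $w_{ia}=K\pi_{ia}(0)$ and $W=w_{1a_1}$. W.h.p.\ all $w_{ia}$ are $K^{o(1)}$, $\log W=(\varsigma+o(1))L$, $w_{ia_i}\ge W/2$, and
\begin{equation}\label{gap}
w_{ia_i}\ge(1+L^{-2})\,w_{ja}\quad\text{whenever }j\ge i\text{ and }(j,a)\ne(i,a_i).
\end{equation}
Set
\[
\Omega=e^{\sqrt L},\qquad\omega=\sqrt W/\Omega,\qquad\rho=\sqrt{\Omega/W},
\]
so that $\rho=\eta$ and $\rho\omega=\eta$. Call an action \emph{heavy} if its weight $w$ exceeds $\omega^2$, and \emph{light} otherwise. W.h.p.\ there are $e^{O(L^{3/2})}=K^{o(1)}$ heavy actions, and the light actions of each player satisfy $K^{-1}\sum w=1+\eta$ and $K^{-1}\sum w^2=e^{\varsigma^2}+\eta$. We fix such an initial condition.

Let $S$ range over the sets of at most $p-1$ heavy actions belonging to distinct players, including the empty set. A player is \emph{free} if it has no action in $S$. Let $G^S$ be the block of $R$ in which the actions of $S$ are fixed and the free players use light actions. Different blocks are independent.

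With $u_{ia}=\int_0^tQ_{ia}$ and $Z=\exp\int_0^tJ$, the flow reads $\pi_{ia}=\pi_{ia}(0)e^{u_{ia}}/Z$. For light $b$ put $v_{jb}(u)=K^{-1/2}w_{jb}e^{\bar u_{jb}}$, where the bar denotes clipping to $[-1,1]$. Define the \emph{clocks}
\begin{equation}\label{clock}
\sigma_S(t)=\int_0^t(Z\sqrt K)^{|S|+1-p}\prod_{a\in S}\pi_a\,dt' ,
\end{equation}
where we drop the player index of a heavy action. While the clipping is inactive, the light part of $\pi_j$ is $v_j/(Z\sqrt K)$. The vector $u$ of light coordinates then solves
\begin{equation}\label{control}
du=\sum_SF^S(u)\,d\sigma_S,\qquad u(0)=0 .
\end{equation}
Here $F^S_{jb}(u)=G^S(b,v(u))$ if $j$ is free, and $F^S_{jb}=0$ otherwise. A single argument $v$ means that $v_l$ fills each remaining slot $l$. We also put
\[
P^S(u)=G^S(v(u)),\qquad c_S=ne^{(n-1)\varsigma^2}\quad\text{with }n=p-|S| .
\]

\begin{lemma}\label{cavity}
W.h.p.\ the following holds for every family of continuous nondecreasing clocks that start at zero and satisfy $\sum_S\sigma_S\le\rho$. The solution of Eq.~(\ref{control}) obeys
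\begin{equation}\label{cav}
|F^S_{jb}(u)|\lesssim1+\rho\omega^2,\qquad u_{jb}=\eta,\qquad P^S(u)=(c_S+\eta)\sqrt K\,\sigma_S+O(L^C).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: Lipschitz bounds.} Let $G$ be a tensor of order $m$ with independent centered Gaussian entries of bounded variance. For any fixed $A$, with probability at least $1-K^{-A}$,
\begin{equation}\label{tensor}
|G(f_1,\dots,f_m)|\lesssim\sum_i\|f_i\|_1\prod_{j\ne i}\|f_j\|_2\quad\text{for all }f_1,\dots,f_m .
\end{equation}
Indeed, there are at most $(2K)^{\sum k_i}$ tuples of vectors in $\{0,\pm1\}^K$ with support sizes $k_i$, and on each the form has variance at most $C\prod k_i$. A union bound gives (\ref{tensor}) for them. For a general vector write $f=\int_0^\infty\mathrm{sgn}(f)\mathbf1_{|f|>x}\,dx$. The support sizes $k(x)$ satisfy $\int k=\|f\|_1$ and $\int\sqrt k\le\sqrt{1+\log K}\,\|f\|_2$, which proves (\ref{tensor}).

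We apply this to every tensor obtained from a block by fixing some indices and contracting others with $v(0)$. We do the same after deleting any one light action. These are polynomially many tensors.

Use the dual norms $\|u\|^2=\sum w_{jb}u_{jb}^2$ and $\|f\|_*^2=\sum f_{jb}^2/w_{jb}$ on light coordinates. For a vector $f$ belonging to one player, $\|f\|_1\le\sqrt K\|f\|_*$ and $\|f\|_2\le\omega\|f\|_*$. Also
\[
\|v(u)-v(u')\|_*\le eK^{-1/2}\|u-u'\| .
\]
On the ball $\|u\|\le\sqrt K/\omega$ we thus have $\|v(u)-v(0)\|_*\le e/\omega$. Expanding each $v$ around $v(0)$ and using (\ref{tensor}) gives, for $m\ge1$,
\[
|G(f_1,\dots,f_m,v)|\lesssim\sqrt K\,\omega^{m-1}\prod_i\|f_i\|_* .
\]
Here $G$ is a block or a slice of one, and the factors $v$ may be evaluated at different points of the ball. Taking $m=1,2$, we find on the ball
\begin{equation}\label{lip}
\|F^S\|\lesssim\sqrt K,\qquad\mathrm{Lip}(F^S)\lesssim\omega,\qquad\mathrm{Lip}\big(u\mapsto G(v(u))\big)\lesssim1 .
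\end{equation}
Solutions of (\ref{control}) therefore satisfy $\|u\|\lesssim\sqrt K\rho$ and stay in the ball. Their total feedback is of order $L^C\rho\omega=\eta$. The same is true if a block is removed or a light action is deleted.

\emph{Step 2: cavity fields.} Let $G$ be a block $G^S$ or a slice $G^S(b,\cdot)$. Let $\tilde u$ solve (\ref{control}) with that block removed or with the action $b$ deleted, respectively. We claim that $|G(v(\tilde u))|\lesssim1$ for all admissible clocks. Condition on the entries that drive $\tilde u$, which are independent of $G$. We use Maurey's empirical method \cite{pisier} and chaining.

Let $U_N$ be the set of points reached from $0$ by at most $N$ Euler steps $y\mapsto y+(\rho/N)F^{S'}(y)$ of the reduced system. These points lie in the ball, and $\log|U_N|\lesssim N$. Given the clocks, add an idle one with $F=0$ so that their total is $\rho$, and cut time into $N$ intervals of total clock increment $\rho/N$. On each interval choose $S'$ independently, with probability proportional to the increment of $\sigma_{S'}$.

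The difference between the resulting Euler path and $\tilde u$ has three parts. The first is a martingale with increments $\lesssim\sqrt K\rho/N$. The second is a discretization error $\lesssim\sqrt K\rho^2\omega/N$. The third is a feedback term, at most $\eta$ times the largest difference. By Doob's inequality, for some choice the endpoint of $\tilde u$ lies within $L^C\rho\sqrt{K/N}$ of $U_N$.

The variable $G(v(y))-G(v(y'))$ is Gaussian, with standard deviation at most $C\omega K^{-1/2}\|y-y'\|$. Consider all pairs $y\in U_N$, $y'\in U_{2N}$ at distance $\lesssim\rho\sqrt{K/N}$. A union bound shows that all their increments are $\lesssim\rho\omega$, except with probability $K^{-A}$. Likewise $|G(v(y))|\lesssim1$ on $U_1$. Sum over $N=1,2,4,\dots$ until $N\ge K$. The remaining distance is then $\lesssim\rho$, and (\ref{lip}) proves the claim.

\emph{Step 3: light actions.} Delete the action $b$ of player $j$. On the other coordinates this changes $F^S$ by $v_{jb}G^S(b,\cdot,v)$, whose norm is $\lesssim\omega^2$. Hence $\|u-\tilde u\|\lesssim\rho\omega^2$ on those coordinates. Step 2 and (\ref{lip}) give the first bound in (\ref{cav}). Integrating it gives $|u_{jb}|\lesssim\rho+\rho^2\omega^2=\eta$.

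\emph{Step 4: the reaction term.} Remove the block $G^S$. By (\ref{lip}) we have $\|F^S(u)-F^S(0)\|=\eta\sqrt K$, and so
\[
\|u-\tilde u-\sigma_SF^S(0)\|=\eta\sqrt K\,\sigma_S .
\]
Write $v_{jb}(u)-v_{jb}(\tilde u)=K^{-1/2}w_{jb}d_{jb}(u_{jb}-\tilde u_{jb})$, where $0\le d_{jb}\le e$ and $|d_{jb}-1|\le C(|u_{jb}|+|\tilde u_{jb}|)$. Replacing $\tilde u$ by $u$ one player at a time yields
\[
P^S(u)-P^S(\tilde u)=K^{-1/2}\sigma_S\sum_{j,b}w_{jb}d_{jb}F^S_{jb}(0)^2+\eta\sqrt K\,\sigma_S .
\]
For each free $j$, the $F^S_{jb}(0)$ are independent centered Gaussians of variance $e^{(n-1)\varsigma^2}+\eta$. W.h.p.\ they are all $\lesssim1$, and Bernstein's inequality gives $\sum w_{jb}F^S_{jb}(0)^2=(c_S+\eta)K$ for all $S$. Finally,
\[
\sum w_{jb}|d_{jb}-1|\le C\sqrt K(\|u\|+\|\tilde u\|)=\eta K .
\]
Step 2 bounds $P^S(\tilde u)$ and completes the proof.
\end{proof}

\subsection{The cascade}

Let $t_1$ be the time at which the true clocks (\ref{clock}) reach the total $\rho$. Lemma~\ref{cavity} applies to them, although they depend on $R$, and shows that the clipping is inactive until $t_1$. Call $a_1,\dots,a_{p-1}$ the \emph{leaders}, and put $S_k=\{a_1,\dots,a_k\}$ for $0\le k\le p-1$.

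\begin{lemma}\label{cascade}
W.h.p.\ $t_1\le CK^{(p-1)/2}/\sqrt W$. At time $t_1$ we have $\sigma_{S_{p-1}}=(1+\eta)\rho$, each leader has probability $(\frac12+\eta)\rho^2$, and every other action has probability $K^{-1+o(1)}$.
\end{lemma}

\begin{proof}
Assume as a bootstrap that the total heavy mass is at most $\rho$. Since $u=\eta$ on light actions, $Z=1+\eta$. For a heavy action $a$,
\[
du_a=\sum_{|S|\le p-2}P^{S+a}\,d\sigma_S+\sum_{|S|=p-1}R_{S+a}\,d\sigma_S ,
\]
where $S$ leaves the player of $a$ free and $S+a=S\cup\{a\}$. The second sum and the error $O(L^C)$ in (\ref{cav}) contribute only $\eta$ to $u_a$. In the remaining terms we use $d\sigma_{S+a}=Z\sqrt K\pi_a\,d\sigma_S$ and integrate. This gives
\begin{equation}\label{law}
\pi_a=(1+\eta)\Big(\pi_a(0)+\frac12\sum_{S\ni a}c_S\sigma_S^2\Big).
\end{equation}
The heavy mass is thus $O(\rho^2)$, which closes the bootstrap.

Rescale by $\chi=W/\sqrt K=K^{-1/2+o(1)}$, $X_a=K\pi_a/W$, $\tau_S=\sqrt W\sigma_S$ and $r_S=\tau_S/\chi$. Then
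\begin{equation}\label{reduced}
X_a=(1+\eta)\Big(X_a(0)+\frac12\sum_{S\ni a}c_Sr_S^2\Big),\qquad dr_{S+a}=(1+\eta)X_a\,d\tau_S .
\end{equation}
Here $\Omega^{-2}\le X_a(0)\le1$, and $\sum\tau_S\le\sqrt\Omega$ with equality at $t_1$.

If $|S|\le p-2$ and $i$ is free, then $dr_{S+a_i}\ge c(1+r_{S+a_i}^2)\,d\tau_S$. It follows that
\begin{equation}\label{finite}
\tau_S\le C,\qquad\text{and $\tau_S$ grows by at most $C\chi^{3/4}$ once }r_{S+a_i}\ge\chi^{-3/4}.
\end{equation}
For $S=\emptyset$ this gives the bound on $t_1$.

Write $\tau_k=\tau_{S_k}$. For $1\le k\le p-1$ let $t^{(k)}$ be the time at which $\tau_k=\chi^{1/4}$, or $t_1$ if that comes first. Put $t^{(0)}=0$ and $t^{(p)}=t_1$. Our second bootstrap assumption is that $X_a\le L^{5p}$ for every heavy non-leader at all times, and for each leader $a_{k+1}$ until $t^{(k)}$.

As long as this bound applies to some $a\in S$, Eqs.~(\ref{reduced}) and (\ref{finite}) give $\tau_S\lesssim\chi$. In particular the times $t^{(k)}$ are ordered, and every clock containing a non-leader is $\lesssim\chi$.

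Next let $S$ be a set of leaders other than the $S_k$. Then $a_k\notin S$ and $a_{k+1}\in S$ for some $k\ge1$. Until $t^{(k)}$ we have $\tau_S\lesssim\chi$. Afterwards $X_{a_k}\ge c\chi^{-3/2}$, so $d\tau_S\le C\chi^{1/2}d\tau_{S+a_k}$. Hence $\tau_S\le C\sqrt{\chi\Omega}$.

Now consider the stage $t^{(k)}\le t\le t^{(k+1)}$. The clocks $\tau_l$ with $l>k$ are at most $\chi^{1/4}$, and those with $l<k$ grow by at most $C\chi^{3/4}$. So all clocks other than $\tau_k$ advance in total by at most $K^{-1/9}$. Put $x_a=X_a(t^{(k)})$ and $\bar c=c_{S_{k+1}}$. If the bootstrap bound applies to $a$ throughout the stage, then (\ref{reduced}) gives
\[
X_a=(1+\eta)\big(x_a+\tfrac12\bar c\,r_{S_k+a}^2\big).
\]
The last term is absent if $a$ belongs to one of the players $1,\dots,k$, or if $k=p-1$. In those cases $X_a=(1+\eta)x_a$. Otherwise we integrate the second equation of (\ref{reduced}) and find
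\begin{equation}\label{angle}
\arctan\big(r_{S_k+a}\sqrt{\bar c/(2x_a)}\big)=\tau_k\sqrt{\bar c\,x_a/2}+\eta .
\end{equation}
For $a=a_{k+1}$ and $k\le p-2$, both relations hold with $\ge$, because all clocks are nondecreasing. Thus $\tau_k\sqrt{\bar c\,x_{a_{k+1}}/2}$ is at most a right angle plus $\eta$.

Suppose inductively that $x_{a_i}\ge(1+L^{-2}-\eta)x_a$ for every $i>k$ and every other heavy action $a$ of the players $i,\dots,p$. For $k=0$ this is (\ref{gap}). Then for $a\ne a_{k+1}$ the angle in (\ref{angle}) stays $cL^{-2}$ below a right angle, and
\[
X_a=\frac{(1+\eta)\,x_a}{\cos^2\big(\tau_k\sqrt{\bar c\,x_a/2}\big)}\le CL^4x_a .
\]
The multiplier increases with $x_a$, so the assumed gaps pass to the next stage. After at most $p-1$ such stages, $X_a\le(CL^4)^{p-1}<L^{5p}$. This closes the bootstrap.

All clocks other than $\tau_{p-1}$ therefore sum to $O(1)$, and $\tau_{p-1}(t_1)=\sqrt\Omega-O(1)$. Since $c_{S_{p-1}}=1$, the lemma follows from (\ref{law}).
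\end{proof}

\subsection{The last player}

For $i<p$ write $\pi_i=\mu_ia_i+y_i$, with $\mu_i=\pi_{ia_i}$. Let $g_b=R_{(a_1,\dots,a_{p-1},b)}$ and $g^*=\max_bg_b=R_{s^0}$. For $a\ne a_i$, let $A_i(a,b)$ be the reward obtained from $g_b$ by replacing $a_i$ with $a$. At time $t_1$,
\begin{equation}\label{start}
\|A_i^\top y_i\|_\infty+\|A_i\pi_p\|_\infty\le K^{-1/2+o(1)},\qquad\langle g,\pi_p\rangle=(1+\eta)\rho>0 .
\end{equation}
To see this, note that the heavy actions in each sum contribute $K^{-1+o(1)}$. With $S=S_{p-1}\setminus\{a_i\}$, the light part of a coordinate in the first estimate equals $(Z\sqrt K)^{-1}$ times an entry of $F^S$, or times $P^{S+a}$ for a heavy non-leader $a$. Both are at most $K^{o(1)}$ in absolute value by (\ref{cav}), since $\sigma_{S+a}\le C\sqrt{\pi_a}$ by (\ref{law}). The second estimate is (\ref{cav}) for $S_{p-1}$.

Define
\[
\Lambda(\beta)=\log\sum_b\pi_{pb}(t_1)e^{\beta g_b},\qquad q_\beta(b)=\pi_{pb}(t_1)e^{\beta g_b-\Lambda(\beta)},\qquad\beta_0=\tfrac23L .
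\]
Define $\hat q_\beta$ in the same way from $\pi_p(0)$, so that it is independent of the matrices $A_i$. The following facts hold w.h.p.\ for $0\le\beta\le L^{3/2}$.

(i) We have $\Lambda(\beta)\ge\beta g^*-L^2/2-o(L^2)$, and $\Lambda(\beta)=\beta^2/2+o(L^2)$ for $\beta\le L$. Indeed, all prefactors are $K^{-1+o(1)}$, and the free energy of the random energy model \cite{derrida,bovier} gives $\log(K^{-1}\sum_be^{\beta g_b})=\beta^2/2+o(L^2)$ for $\beta\le L$. Consequently $\|q_\beta\|_2^2\le\|q_\beta\|_\infty\le K^{-1/9+o(1)}$ for $\beta\le\beta_0$. The same holds for $\hat q_\beta$.

(ii) We have $\|q_\beta-\hat q_\beta\|_1=\eta$. On light actions the prefactors agree up to a factor $1+\eta$. The heavy actions have $|g_b|\le L^{4/5}$, so by (i) they carry mass at most $K^{-1+o(1)}$ under either measure.

(iii) We have $\Lambda'(0)>0$ by (\ref{start}). On $[0,1]$ we have $\Lambda''=\mathrm{Var}_{q_\beta}(g)\ge\frac12$, by (ii) and the law of large numbers for $\hat q_\beta$.

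(iv) For all $a$ we have $(A_iq_\beta)_a\le L+1$. For $\beta\le\beta_0$ we also have $|(A_iq_\beta)_a|\le K^{-1/2+o(1)}+\eta\beta$. Indeed, given $g$, the variable $(A_i\hat q_\beta)_a$ is Gaussian with variance at most one. Its $\beta$-derivative $\mathrm{Cov}_{\hat q_\beta}(g,A_i(a,\cdot))$ is Gaussian with standard deviation at most $CL\|\hat q_\beta\|_2$. Take union bounds over $a$ and over grids of mesh $L^{-3}$ and $1/K$, respectively. They bound the variable by $L+\frac23$, and the derivative by $\eta$ for $\beta\le\beta_0$. Transfer both bounds to $q_\beta$ by (ii), and integrate the second from (\ref{start}).

(v) At $\beta=L^{3/2}$, the measure $q_\beta$ gives mass $1-\eta$ to the best action $b^*$. Indeed, Markov's inequality gives $\sum_b\pi_{pb}(0)e^{Lg_b}\le KL$. Also $w_{pb^*}\ge1/L$ and $g^*\ge L-2L^{-1}\log L$, so $\hat q_L(b^*)\ge L^{-C}$. The gap below $g^*$ exceeds $L^{-5/4}$, and raising $\beta$ to $L^{3/2}$ multiplies the odds against $b^*$ by $\eta$.

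We now follow the flow using the clock $\beta(t)=\int_{t_1}^t\mu_1\cdots\mu_{p-1}$. Write $\iota$ for any quantity bounded by $K^{-1/19+o(1)}$. While $\beta\le\beta_0$, assume as a bootstrap that
\[
y_{ia}(t)\le2y_{ia}(t_1),\qquad\|\pi_p\|_2\le K^{-1/19},\qquad t-t_1\le W^p .
\]
Then $\|y_i\|_2\le K^{-1/2+o(1)}$. Expanding in the $y_i$ and using (\ref{op}) gives, for $a\ne a_i$,
\begin{equation}\label{fields}
Q_{ia}=\frac{\dot\beta}{\mu_i}(A_i\pi_p)_a+\iota,\qquad Q_{pb}=\dot\beta g_b+\sum_{i<p}\frac{\dot\beta}{\mu_i}(A_i^\top y_i)_b+\iota .
\end{equation}
In particular $\sum_ay_{ia}|Q_{ia}|\le3\sqrt K\|y_i\|_2\|\pi_p\|_2+\iota=\iota$. Moreover $J\ge J(\pi(0))\ge-K^{-1/2}$ w.h.p. Hence $y_i(t)$ is within $\iota$ of $y_i(t_1)\exp(-\int_{t_1}^tJ)$ in $\ell_1$. By (\ref{start}), $\|A_i^\top y_i\|_\infty=\iota$. Therefore $Q_{pb}=\dot\beta g_b+\iota$, which yields
\begin{equation}\label{tilt}
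\pi_{pb}=(1+\iota)\,q_\beta(b),\qquad\int_{t_1}^tJ=\Lambda(\beta)+\iota .
\end{equation}
It follows that $1-\mu_i=(1-\mu_i(t_1))e^{-\Lambda(\beta)}+\iota$. By (iii) and Lemma~\ref{cascade}, $\mu_i\ge c\min(1,\rho^2+\beta^2)$. This phase thus lasts at most $CLW^{p-1}$. By (iv) and (\ref{fields}),
\[
\Big|\int_{t_1}^tQ_{ia}\Big|\le\int_0^{\beta_0}\frac{\iota+\eta\beta}{\mu_i}\,d\beta+\iota=\eta .
\]
So $y_{ia}(t)=(1+\eta)e^{-\Lambda(\beta)}y_{ia}(t_1)$. Together with (i) and (\ref{tilt}), this closes the bootstrap. At $\beta=\beta_0$ we have $\|y_i\|_1\le2e^{-\Lambda(\beta_0)}=K^{-4/9+o(1)}$.

For $\beta_0\le\beta\le L^{3/2}$, assume instead that $\|y_i\|_1\le K^{-1/4}$. Then $\dot\beta=1+\iota$ and $Q_{pb}=\dot\beta g_b+\iota$, so (\ref{tilt}) persists. By (iv), $Q_{ia}\le L+1+o(1)$ for $a\ne a_i$. Hence, by (i),
\[
\log\|y_i\|_1\le(\beta-\beta_0)(L+2)-\Lambda(\beta)+1\le-L^2/6+o(L^2).
\]
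This says $\|y_i\|_1\le K^{-1/3+o(1)}$ and closes the bootstrap.

Let $t_2$ be the time at which $\beta=L^{3/2}$. By (v), $\pi(t_2)$ plays $s^0$ with probability $1-\eta$. Also $t_2\le t_1+K^{o(1)}\le K^{(p-1)/2}$. This proves part (a).

\subsection{Trapping}

Let $\mathcal A$ be the set of profiles reachable from $s^0$ by zero or more unilateral improvements. Fix $\epsilon>0$; constants may now depend on it. With probability at least $1-\epsilon-o(1)$,
\begin{equation}\label{cluster}
|\mathcal A|\le n,\qquad g^*\le R_s\le g^*+C/L,\qquad R_{s'}\le R_s-c/L ,
\end{equation}
for a constant $n$, every $s\in\mathcal A$, and every $s'\notin\mathcal A$ on a line through $s$.

To prove this we count increasing paths, as in accessibility percolation \cite{hegarty}. Let $b_K$ be the level exceeded with probability $1/K$. Choose a constant $x$ so that $g^*\ge b_K-x/L$ with probability at least $1-\epsilon/4$. Consider paths of $k$ unilateral improvements that start anywhere on the line $(a_1,\dots,a_{p-1},\cdot)$, above this level. Their expected number is at most
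\[
K(pK)^k\,\frac{(2e^x/K)^{k+1}}{(k+1)!},
\]
whose sum over $k$ is bounded by a constant $C_x$. Requiring the last reward to exceed $b_K+x'/L$ reduces the sum to $O(C_xe^{-x'})$. Requiring a neighbor of the last profile, outside the path, to have a reward less than $c/L$ below it reduces the sum to $O(c\,e^xC_x)$. Markov's inequality gives (\ref{cluster}).

Let $\mathcal P_i$ be the set of actions of player $i$ that occur in $\mathcal A$, and let $\mathcal P=\prod_i\mathcal P_i$. Consider all product sets formed from the leaders and $N\le n+1$ further actions. There are $O(K^N)$ of them, each of bounded size. By the chi-square tail bound, w.h.p.\ all of them satisfy $\sum R_s^2\le(N+o(1))L^2$. The set $\mathcal P$ has $N\le|\mathcal A|$, and each profile of $\mathcal A$ contributes $(1-o(1))L^2$. Applying the bound to $\mathcal P$, and to $\mathcal P$ with one action added, gives
\begin{equation}\label{budget}
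R_s=o(L)\quad(s\in\mathcal P\setminus\mathcal A),\qquad\sum_{s_{-i}\in\mathcal P_{-i}}R_{(a,s_{-i})}^2\le(1+o(1))L^2\quad(a\notin\mathcal P_i).
\end{equation}
The subscript $-i$ omits player $i$.

Let $m=\sum_i\sum_{a\notin\mathcal P_i}\pi_{ia}$. We have $m(t_2)=\eta$, and $J\ge g^*-\eta$ for all $t\ge t_2$. Assume as a bootstrap that $m\le L^{-3}$. Then $J\le g^*+C/L$, and $\pi$ plays $\mathcal A$ with probability $1-o(1)$. We claim that
\begin{equation}\label{decay}
Q_{ia}-J\le CL\,\Gamma-c/L\qquad(a\notin\mathcal P_i).
\end{equation}

We may assume $Q_{ia}\ge J-1/L$. By (\ref{budget}), one $s_{-i}\in\mathcal P_{-i}$ then has $R_{(a,s_{-i})}=(1+o(1))L$, while all the others give $o(L)$. The other players play this $s_{-i}$ with probability $1-d$, where $d=o(1)$. So there is an action $b$ with $(b,s_{-i})\in\mathcal A$ and $\pi_{ib}\ge1/(2n)$. By (\ref{cluster}),
\[
R_{(a,s_{-i})}\le R_{(b,s_{-i})}-c/L\le g^*+C/L .
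\]
Since $Q_{ia}\ge g^*-2/L$, this forces $d=O(L^{-2})$. All rewards in $\mathcal P$ are at least $-o(L)$, and therefore
\[
Q_{ia}-Q_{ib}\le-(1-d)c/L+d\cdot o(L)+O(L^{-2})\le-c/(2L).
\]
Finally, $Q_{ib}-J\le\sqrt{2n\Gamma}\le c/(4L)+2nL\Gamma/c$. This proves (\ref{decay}).

Since $\Gamma=\dot J$ and $J$ can rise by at most $C/L$, Eq.~(\ref{decay}) gives
\[
m(t)\le Cm(t_2)\,e^{-c(t-t_2)/L}.
\]
This closes the bootstrap for all times and proves part (b). If $\mathcal A=\{s^0\}$, it also gives $\pi(t)\to s^0$. That event occurs when the best of the $K$ entries $g_b$ exceeds $(p-1)(K-1)$ independent ones. Its probability tends to $1/p$, which proves part (c). \qed

\section{Appendix II: Proof of Theorem 2}

We keep the conventions of Appendix I, but reuse its other symbols. Put
\[
\vartheta=KT=L^\gamma,\qquad\mu=(\vartheta/R^*)^{1/(p-1)} .
\]
Then $\vartheta=R^*\mu^{p-1}$, $\Delta=(p-1)K\mu$, and $1/L\ll\mu\ll1$. We fix a small $\epsilon>0$. Constants $C,c$, and those in $O(\cdot)$, do not depend on it. It suffices to prove the theorem with $C\epsilon$ in place of $\epsilon$.

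\subsection{The condensed mass}

Let $\delta=1/\log L$, $\kappa=\exp(\log^3L)$ and $\zeta=\log^2L$. Thus $\kappa=K^{o(1)}$, $\kappa^{-\delta}=\eta$ and $\zeta=o(\vartheta)$. Define
\[
\phi(w)=w\Big(\frac w{w+\kappa}\Big)^\delta,\qquad h_{ia}=\frac{\phi(K\pi_{ia})}K,\qquad H=\sum_{i,a}h_{ia} .
\]
The remainder satisfies $0\le\pi_{ia}-h_{ia}\le\kappa/K$, so $\|\pi_i-h_i\|_2^2\le\kappa/K$.

W.h.p., on every line the entries with $|R_s|>\zeta/2$ have absolute sum at most $K/\kappa$, by a Chernoff bound on their number. The contraction of any line with a remainder is then at most $\zeta$ in absolute value. Together with (\ref{op}), this gives, for every policy,
\begin{equation}\label{approx}
Q_{ia}=R(a,h_{-i})+O(\zeta),\qquad J=R(h)+O(\zeta H^{p-1}+\kappa/\sqrt K),\qquad\Gamma\le CL^2H+K^{-1/2}.
\end{equation}
For the last bound, note that $Q_{ia}$ is within $O(LH)$ of its value on the remainders. The vector of those values has $\ell_2$ norm at most $3\sqrt\kappa$.

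Let $\delta_0=1/(8p)$ and $\mathcal T=\{s:R_s\ge(1-\delta_0)R^*\}$. W.h.p.\ no two profiles of $\mathcal T$ share an action. Indeed, the expected number of such pairs above the level $(1-\delta_0-o(1))\sqrt p\,L$ is at most $K^{2p-1-2p(1-\delta_0)^2+o(1)}\to0$. From now on we fix $R$ with all these properties.

With $\psi=\phi/w$ and $x=\kappa/(w+\kappa)$, we have $\phi'=(1+\delta x)\psi$ and $w\phi''=\delta(1+\delta)x^2\psi$. In particular $\phi$ is convex. Also $\psi\le\delta\phi+\eta$, as one sees by separating the cases $w\ge1/\delta$ and $w<1/\delta$. By It\^o's formula, the drift of $h_{ia}$ is
\begin{equation}\label{drift}
h_{ia}\big[Q_{ia}-J-\vartheta+O(\delta)(|Q_{ia}|+|J|+\vartheta)\big]+\eta/K .
\end{equation}
Any fixed sum of the $h_{ia}$ has quadratic variation $O(T)$ per unit time. Its martingale part thus stays below $K^{-1/4}$ for a time $L^2$ w.h.p. The same holds for its logarithm while the sum exceeds $L^{-C}$, and the It\^o correction is then negligible. On such intervals, these quantities w.h.p.\ do not cross a strip of width $L^{-C}$ against their drift. We use this without further comment.

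\subsection{Equilibrium weights}

Under $\lambda$ we may write $K\pi_{ia}=E_a/\bar E$. Here the $E_a$ are independent standard exponential variables, and their mean $\bar E$ is independent of the ratios. Jensen's inequality in $\bar E$ gives
\[
\mathbb E_\lambda\,e^{(1-\delta)KH}\le\big(\mathbb E\,e^{(1-\delta)\phi(E_1)}\big)^{pK}\le e^{\eta K}.
\]
The last step uses $\phi(w)\le\kappa^{-\delta/2}w$ for $w\le\sqrt\kappa$, and $\phi(w)\le w$ otherwise.

Define $r$ and $q$ by $H=p\mu r$ and $R(h)=qR^*(H/p)^p$. The inequality of arithmetic and geometric means gives $q\le1$. For $r\le2$, Eq.~(\ref{approx}) gives $J/T=K\mu(qr^p+o(1))$. Cutting the range of $r$ into thin bands, we obtain for every $A\subset\{r\le2\}$
\begin{equation}\label{weight}
\nu(A)\le\exp\Big(-K\mu\big[\inf_A(pr-qr^p)-o(1)\big]\Big).
\end{equation}

\begin{lemma}\label{burn}
Let $t_0=L^2$. There is an event $\mathcal E$ of probability $1-o(1)$, determined by time $t_0$, on which $H\le L^{-10}$ throughout $[0,t_0]$. For $t\ge t_0$ and every closed set $A$,
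\[
\mathbb P(\mathcal E,\ \pi(t)\in A)\le e^{o(K\mu)}\nu(A),\qquad\mathbb P(\mathcal E,\ \pi\text{ hits }A\text{ during }[t_0,t])\le t\,e^{o(K\mu)}\nu(A^+),
\]
where $A^+$ is the $\ell_1$-neighborhood of $A$ of radius $K^{-1/3}$.
\end{lemma}

\begin{proof}
Since $\phi(w)\le\kappa^{-\delta}w^{1+\delta}$, we have $H(0)=\eta$ w.h.p. While $H\le L^{-10}$, all $Q_{ia}$ and $J$ are $o(\vartheta)$, so the drift of $H$ is at most $\eta$. Hence $H\le L^{-10}$ until $t_0$ w.h.p.

By Girsanov's theorem, the density of the path law with respect to the law for $R=0$ is $\exp(M+\frac12\langle M\rangle)$. Here $M$ is a martingale with $\langle M\rangle=\int\Gamma/(2T)$, which is $O(KL^{-6})$ on the event above. The density is thus at most $e^{o(K\mu)}$ w.h.p. Let $\mathcal E$ be the intersection of these events.

For $R=0$, each player is the image of a Brownian motion on the sphere. Its harmonics of degree $k$ span a space of dimension at most $(2K)^k$, with decay rate $Tk(k+2K-2)/4\ge k\vartheta/4$. From any starting point, the heat kernel at time $t_0$ is therefore at most $\sum_k(2K)^ke^{-k\vartheta t_0/4}\le2$. Moreover $|J|/T=o(K\mu)$ when $H\le L^{-10}$. So on $\mathcal E$ the law of $\pi(t_0)$ is at most $e^{o(K\mu)}\nu$. The invariance of $\nu$ extends this to later times.

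During a time $1/K$, the expected maximal $\ell_1$ displacement from any policy is $O(\sqrt T+L/K)$. After hitting $A$, the process therefore stays in $A^+$ for that long with probability at least $\frac12$. Integrating the first bound over time gives the second.
\end{proof}

\subsection{Formation of the nucleus}

Let $t_*$ be the first time at which $r=1+\epsilon$.

\begin{lemma}\label{force}
From any policy with $H\le\epsilon^5\mu$, the level $r=1+\epsilon$ is reached within unit time with probability at least $\exp(-(p-1+C\epsilon^2)K\mu)$.
\end{lemma}

\begin{proof}
Let $s$ be the optimal profile. Put $z_i=\sqrt{\pi_{is_i}}$, and let $H'$ be the sum of $h_{ia}$ over all actions outside $s$. The drift of $z_i$ is
\[
\frac{z_i}2(Q_{is_i}-J-\vartheta)+\frac{T(1+z_i^2)}{4z_i},
\]
and its quadratic variation is at most $T/2$ per unit time.

Put $b(y)=(y-y^{2p-1})/2$. Let $y(t)$ solve $\dot y=\vartheta(|b(y)|+\epsilon^2)$ from $y=0$ to $y=1+\epsilon$, which takes less than unit time. Shift the Brownian motion $B_{is_i}$ so that $z_i$ receives the extra drift
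\[
k_i=\sqrt\mu\,\dot y-\frac{z_i}2(Q_{is_i}-J-\vartheta).
\]
Switch the shift off when the process leaves the tube defined by $|z_i-\sqrt\mu\,y|\le\epsilon^2\sqrt\mu$ and $H'\le\epsilon^4\mu$. The relative entropy of the shifted law is the expectation of $\sum_i\int k_i^2\,dt/[T(1-z_i^2)^2]$.

In the tube, Eq.~(\ref{approx}) gives $J=o(\vartheta)$ and $Q_{is_i}=\vartheta(y^{2p-2}+O(\epsilon^2))$. Hence $|k_i|\le\vartheta\sqrt\mu\,(2|b(y)|+C\epsilon^2)$, and the relative entropy is at most
\[
(1+o(1))\,pK\mu\int_0^{1+\epsilon}\big(4|b(y)|+C\epsilon^2\big)dy=\big(p-1+O(\epsilon^2)\big)K\mu .
\]

Under the shifted law the process stays in the tube w.h.p. Indeed, the drift of $z_i-\sqrt\mu\,y$ is positive, and it is negligible near the upper wall. For $a\ne s_i$, the property of $\mathcal T$ gives $Q_{ia}\le(1-\delta_0+O(\epsilon))\vartheta$, while $|Q_{ia}|\le C\vartheta$. The shift changes the growth rate of $\pi_{ia}$ by only $O(z_i|k_i|)=o(\vartheta)$. By (\ref{drift}), the drift of $H'$ is therefore at most $\eta$.

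At the end of the tube $r>1+\epsilon$. The lemma now follows from the entropy inequality $\log\mathbb P(A)\ge-(\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)+\log2)/\tilde{\mathbb P}(A)$, where $\tilde{\mathbb P}$ is the shifted law.
\end{proof}

We claim that w.h.p.
\begin{equation}\label{exit}
(p-1-\epsilon)K\mu\le\log t_*\le(p-1+C\epsilon^2)K\mu,\qquad q\ge1-C\epsilon^2\ \text{ at time }t_* .
\end{equation}
The process must hit $r=1$ before $t_*$. Lemma~\ref{burn} and (\ref{weight}) then give the lower bound.

For the upper bound, take $N=\lceil\exp((p-1+2C\epsilon^2)K\mu)\rceil$, with $C$ from Lemma~\ref{force}. The set $\{H\ge\epsilon^5\mu,\ r\le1+\epsilon\}$ has weight at most $e^{-c\epsilon^5K\mu}$. By Lemma~\ref{burn}, w.h.p.\ it is occupied at only $o(N)$ of the first $2N$ integer times after $t_0$. If $t_*$ has not occurred by then, at least $N$ of those times have $H\le\epsilon^5\mu$. By Lemma~\ref{force} and the Markov property, the probability that all these attempts fail tends to zero.

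Finally, on the set $\{r=1+\epsilon,\ q\le1-C'\epsilon^2\}$ we have $pr-qr^p\ge p-1+(C'-C)\epsilon^2$. For large $C'$, Lemma~\ref{burn} shows that w.h.p.\ this set is not hit within the time just found. This proves (\ref{exit}). Before $t_*$, Eq.~(\ref{approx}) gives $|J|=o(L)$.

\subsection{Growth of the nucleus}

At time $t_*$ put $H_i=\sum_ah_{ia}$ and $\bar h_i=h_i/H_i$. Then
\[
q=\frac{\prod_iH_i}{(H/p)^p}\cdot\frac{R(\bar h)}{R^*}.
\]
Both factors are at most one, so both are at least $1-C\epsilon^2$. The first shows that $H_i=(1+O(\epsilon))H/p$. The second shows that the product measure $\bar h$ gives $\mathcal T$ mass at least $1-C\epsilon^2$.

The profiles of $\mathcal T$ share no action, so this mass is at most $\max_{s\in\mathcal T}\bar h_{1s_1}$. Let $s$ attain the maximum. The other profiles of $\mathcal T$ have total mass at most $1-\bar h_{1s_1}\le C\epsilon^2$. Hence $s$ has mass $1-O(\epsilon^2)$, and $R_s\ge(1-C\epsilon^2)R^*$.

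Put $m_i=h_{is_i}$, let $m$ be the geometric mean of the $m_i$, and let $H'=H-\sum_im_i$. For some constant $C_1$, at time $t_*$ we have
\[
m\ge(1+\tfrac23\epsilon)\mu,\qquad H'\le C_1\epsilon^2m,\qquad|\log(m_i/m_j)|\le C_1\epsilon .
\]
Consider the region in which the last two bounds hold with $2C_1$ and $(1+\epsilon/2)\mu\le m\le1-\epsilon$. Put $F=R^*m^{p-1}\ge\vartheta$. In this region (\ref{approx}) gives, for $a\ne s_i$,
\[
Q_{is_i}=F\Big(\frac m{m_i}+O(\epsilon^2)\Big),\qquad-CF\le Q_{ia}\le F\big(1-\delta_0+O(\epsilon)\big),\qquad J=F\big(m+O(\epsilon^2)\big).
\]

We now apply (\ref{drift}). The drift of $\log(m_i/m_j)$ is $F(m/m_i-m/m_j+O(\epsilon^2))$, which is negative once this logarithm exceeds $C_1\epsilon$. Once $H'\ge C_1\epsilon^2m$, the drift of $\log(H'/m)$ is at most $F(-\delta_0+O(\epsilon))<0$. Since the average of the $m/m_i$ is at least one, the drift of $\log m$ is at least
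\[
F\big(1-m-(\mu/m)^{p-1}-O(\epsilon^2)\big)\ge\epsilon\vartheta/4 .
\]
So w.h.p.\ the process leaves the region through $m=1-\epsilon$, after a time $O(\log L/(\epsilon\vartheta))<1$. At that moment $D:=\sum_i(1-\pi_{is_i})\le2p\epsilon$.

It remains to show that the policy stays there. For $D\le4p\epsilon$ and $a\ne s_i$, we have $Q_{ia}-J\le-\delta_0R^*/2$. The drift of $D$ is therefore at most $p\vartheta-\delta_0R^*D/2$, and its quadratic variation is at most $2TD$ per unit time. For a small constant $c$, the function $e^{cLD/T}$ thus has nonpositive drift when $2p\epsilon\le D\le4p\epsilon$. For smaller $D$ its drift is at most $K^3e^{2p\epsilon cL/T}$. By optional stopping, the probability of reaching $D=4p\epsilon$ within a time $e^K$ is at most
\[
(1+K^3e^K)\exp\big(-2p\epsilon c\,KL^{1-\gamma}\big)\to0 .
\]
As long as $D\le4p\epsilon$, we have $J\ge(1-C\epsilon)R^*$. This proves Theorem 2. \qed

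\end{document}
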